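# SATURATION AND OPTIMAL ACCURACY OF THE BOOTSTRAP FOR BERAN'S ESTIMATOR ON AN EQUISPACED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bootstrap of Van Keilegom and Veraverbeke for Beran's conditional Kaplan-Meier estimator, each observation is redrawn from the sample with probabilities that depend only on the design. We ask how accurate this method can be made by choosing the probabilities well. The design is equispaced and the bandwidth has order $n^{-1/5}$. The error is the expected Kolmogorov distance to the sampling distribution, maximized over interior intervals of covariate values and times. Consider any smooth proportional hazards model whose relative risk has a nonvanishing derivative, with censoring independent of the covariate. We prove that no nonrandom resampling matrix with entries $O(n^{-4/5})$ has error of smaller order than $n^{-2/9}$. Without censoring, the bound on the entries is not needed. A simple data-dependent choice of probabilities removes the obstacle. For observations whose densities are bounded away from zero and have known smoothness $\beta>2$ in the covariate, it attains the rate $n^{-(\beta-2)/(2\beta+1)}$, which we show to be minimax. Nonrandom probabilities attain this rate if and only if $\beta\le4$.

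*Key words and phrases:* Bootstrap accuracy, conditional Kaplan-Meier estimator, Edgeworth expansion, local resampling, maximum principle, minimax rate, right censoring, saturation.

## 1. Introduction

Consider $n$ independent items at the design points $x_i=i/n$. Item $i$ has a lifetime $Y_i$ with distribution function $F_{x_i}$ and an independent censoring time $C_i$ with distribution function $G_{x_i}$. The data are the pairs $Z_i=(T_i,\delta_i)$, where $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. The estimator $F_{xh}$ of Beran (1981) is the product-limit estimator computed with kernel weights of bandwidth $h$ around $x$.

At the optimal order $h\asymp n^{-1/5}$, the bias of $F_{xh}(t)$ is as large as its standard deviation. Van Keilegom and Veraverbeke (1997a), cited below as VKV, introduced a bootstrap that reproduces both. They draw $Z_1^*,\dots,Z_n^*$ independently with

$$P^*(Z_i^*=Z_j)=p_{ij},\tag{1.1}$$

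where the $p_{ij}$ are kernel weights with a larger pilot bandwidth $g$. They prove strong consistency, without a rate.

Any stochastic matrix $(p_{ij})$ can be used in (1.1). In a very smooth model one would like a pilot kernel of higher order, but its negative weights cannot serve as probabilities. This raises the question of the present paper: *which resampling probabilities are best, and how accurate are they?*

The answer depends on whether the probabilities may depend on the responses. We measure the error at the worst point of fixed interior intervals of covariate values and times.

Nonrandom probabilities saturate at $n^{-2/9}$. This happens in each single smooth proportional hazards model whose relative risk has a nonvanishing derivative and whose censoring does not depend on the covariate, even if the matrix is chosen with knowledge of the model. If censoring occurs on the time interval considered, we assume $p_{ij}=O(1/(nh))$, as holds for kernel pilots with $g\ge h$. Otherwise the matrix is arbitrary.

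Data-dependent probabilities do not saturate. We start from a higher order kernel and subtract each negative weight from the weights of the next observations of the same censoring type. Suppose the observations have densities that are bounded away from zero and have known smoothness $\beta>2$ in the covariate. The error is then $O(n^{-(\beta-2)/(2\beta+1)})$, and no estimator of the sampling distribution has a better worst-case rate. Here censoring may depend on the covariate.

Section 2 derives an Edgeworth expansion for Beran's estimator that also applies to discrete bootstrap populations. Section 3 proves the saturation theorem. Section 4 introduces the new procedure and bounds its error, and Section 5 proves its optimality. Two lemmas on the product-limit functional are in the Appendix.

## 2. The estimator and its Edgeworth expansion

Fix times $0<t_0<\tau$ and a compact interval $J\subset(0,1)$ of positive length. Throughout, $t\in[t_0,\tau]$ and $x=x_k$ is a design point in $J$. We merge all observations with $T>\tau$ into one point $\infty$, so the sample space is $\mathcal Z=([0,\tau]\times\{0,1\})\cup\{\infty\}$.

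Write $Q_z$ for the law of an observation at covariate value $z$, and $[\zeta]$ for the unit mass at $\zeta\in\mathcal Z$. For a signed measure $Q$ put

$$H^\delta(s)=Q([0,s]\times\{\delta\}),\qquad H=H^0+H^1,\qquad \|Q\|=\max_\delta\sup_{s\le\tau}|H^\delta(s)|.$$

We use the following conditions, with constants $h_0>0$, $\beta>2$ and $M\ge3$.

**(C1)** $x_i=i/n$, $h=h_0n^{-1/5}$, and $K$ is a Lipschitz probability density with compact support and mean zero.

**(C2)** $dQ_z=\varrho(z,\cdot)\,d\lambda$ for a probability measure $\lambda$ whose only atom is $\infty$, with $\lambda\{\infty\}\ge1/M$ and $\lambda([0,t_0]\times\{1\})\ge1/M$. Moreover $\varrho\ge1/M$, and each $\varrho(\cdot,\zeta)$ has Hölder norm of order $\beta$ at most $M$ on $[0,1]$.

The Hölder norm is the maximum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder constant of the last of them. Let $\mathcal H_\beta$ be the class of models satisfying (C2). Only continuity is required in time, and censoring may be absent.

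All statements are for sufficiently large $n$. The letters $c,C$ denote positive constants not depending on $n,x,t$. They are uniform over $\mathcal H_\beta$, except in Theorem 3.1 and its proof.

Put $N=nh$, so that $\sqrt N\asymp h^{-2}\asymp n^{2/5}$. The Gasser-Müller weights

$$w_i=w_{ki}=\int_{x_{i-1}}^{x_i}\frac1hK\Big(\frac{x_k-z}{h}\Big)dz$$

vanish outside a *window* $|x_i-x|\le A_0h$, and satisfy

$$0\le w_i\le \frac CN,\quad\sum w_i=1,\quad\sum w_i(x_i-x)=O(n^{-1}),\quad\sum w_i(x_i-x)^2\asymp h^2.\tag{2.1}$$

The product-limit functional is

$$\Psi(Q)=1-\prod_{s\le t}\Big(1-\frac{dH^1(s)}{1-H(s-)}\Big).$$

Thus $F_x(t)=\Psi(Q_x)$ and $F_{xh}(t)=\Psi(\sum w_i[Z_i])$.

Let $\eta=M^{-2}/4$, so that $Q_z\{\infty\}\ge4\eta$. In the proofs we multiply $\Psi(Q)$ by $\chi(Q\{\infty\})$, where $\chi$ is smooth, vanishes below $\eta/2$ and equals one above $\eta$. This is harmless for independent observations that have weights $O(1/N)$ and laws with mass at least $2\eta$ at $\infty$. Indeed, by Hoeffding's inequality it changes the estimator with probability at most $e^{-cN}$, which is absorbed in our bounds. The same applies to the convention of VKV at the largest observation.

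By Lemma A.1, the derivative $D^q\Psi_Q$ of order $q$ is given by a bounded kernel $\psi_Q^{(q)}$ of bounded variation in each argument, and

$$|D\Psi_Q(\nu)|\le C\|\nu\|,\qquad \sup|\psi^{(q)}_Q-\psi^{(q)}_{Q'}|\le C\|Q-Q'\|.\tag{2.2}$$

Write $\psi_Q=\psi_Q^{(1)}$. Up to an additive constant, $\psi_{Q_x}$ is the influence function $g_{tx}$ of VKV. Its variance under $Q_x$ is

$$(1-F_x(t))^2\int_0^t\frac{dH^1_x}{(1-H_x)^2}\ge M^{-6}.\tag{2.3}$$

To treat the sample and the resample together, let $Z_i'$ be independent with arbitrary laws $Q_i'$. Put $\bar Q=\sum w_iQ_i'$, $e_i=[Z_i']-Q_i'$ and

$$S'=\sqrt N\Big\{\Psi\Big(\sum w_i[Z_i']\Big)-\Psi(\bar Q)\Big\}.$$

We write $S$ for $S'$ when $Q_i'=Q_{x_i}$. Define

$$X_i=\sqrt N\,w_i\,D\Psi_{\bar Q}(e_i),\qquad U_{ij}=\sqrt N\,w_iw_j\,D^2\Psi_{\bar Q}(e_i,e_j),$$

$$\sigma^2=\sum EX_i^2,\qquad\kappa_1=\tfrac12\sum EU_{ii},\qquad\kappa_3=\sum EX_i^3+6\sum_{i<j}EX_iX_jU_{ij}.$$

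We have $|X_i|\le CN^{-1/2}$ and $|U_{ij}|\le CN^{-3/2}$, so $\kappa_1$ and $\kappa_3$ are $O(N^{-1/2})$.

Second order theory for the ordinary Kaplan-Meier estimator and its bootstrap is given by Chen and Lo (1996). Our handling of the quadratic term follows the work on $U$-statistics of Callaert *et al.* (1980) and Bickel *et al.* (1986). No Cramér condition is needed, because the variation of the kernel takes its place. Hall (1991) used this effect for density estimators.

**THEOREM 2.1.** *Assume* (C1), (C2). *There is $\epsilon_0>0$ such that, if $\epsilon=\max\|Q_i'-Q_x\|\le\epsilon_0$, the maximum being over the window, then $c\le\sigma\le C$ and*

$$\sup_y\Big|P(S'\le y)-\Phi\Big(\frac y\sigma\Big)+\frac{\kappa_1}\sigma\Phi'\Big(\frac y\sigma\Big)+\frac{\kappa_3}{6\sigma^3}\Phi'''\Big(\frac y\sigma\Big)\Big|\le C\big(n^{-1/2}+\epsilon N^{-1/2}\big).$$

PROOF. For small $\epsilon_0$, (2.2) and (2.3) give $\operatorname{Var}\psi_{\bar Q}(Z_i')\ge c$ in the window. The bounds on $\sigma$ follow.

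Put $L=\sum X_i$ and $U=\sum_{i<j}U_{ij}$. Lemma A.2 with $m=3$ and the bound $\operatorname{Var}\sum U_{ii}\le CN^{-2}$ give

$$S'=\kappa_1+L+U+R,\qquad ER^2\le CN^{-2}.$$

Hence $P(|R|>n^{-1/2})\le Cn^{-3/5}$. The shift by $\kappa_1$ produces the term in $\Phi'$, up to $O(1/N)$. It therefore suffices to expand the law of $L+U$.

Let $f$ be its characteristic function, and put

$$f_0(u)=e^{-\sigma^2u^2/2}\{1+(\mathrm iu)^3\kappa_3/6\},\qquad u_n=\min(n^{1/2},c_1\sqrt N/\epsilon),$$

with $c_1$ from Lemma 2.1 below. Esseen's smoothing inequality (Feller (1971), Section XVI.3) bounds the error by

$$C\int_{|u|\le u_n}\frac{|f(u)-f_0(u)|}{|u|}\,du+\frac C{u_n}.\tag{2.4}$$

First let $|u|\le\log N$. The $U_{ij}$ with $i<j$ have conditional mean zero given either observation. So $EU^2\le C/N$ and

$$f(u)=Ee^{\mathrm iuL}+\mathrm iu\,EUe^{\mathrm iuL}+O(u^2/N).$$

For the same reason,

$$\begin{aligned}EU_{ij}e^{\mathrm iuL}&=E\{U_{ij}(e^{\mathrm iuX_i}-1)(e^{\mathrm iuX_j}-1)\}\prod_{l\ne i,j}Ee^{\mathrm iuX_l}\\&=(\mathrm iu)^2e^{-\sigma^2u^2/2}EX_iX_jU_{ij}+O\big((|u|^3+|u|^5)N^{-3}\big).\end{aligned}$$

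Together with the cumulant expansion of $Ee^{\mathrm iuL}$, this gives $|f-f_0|\le C(u^2+u^6)/N$. This range contributes $O(N^{-1}\log^6N)$ to (2.4).

Next let $\log N\le|u|\le u_n$. By Lemma 2.1 we can choose

$$m=\lceil C\max(1,N/u^2)\log N\rceil=o(N)$$

indices such that the product of $|Ee^{\mathrm iuX_i}|$ over any $m-2$ of them is at most $N^{-5}$. Let $U_1$ be the part of $U$ that involves a chosen index. Then $EU_1^2\le Cm/N^2$.

Expand $e^{\mathrm iuU_1}$ to first order. In the constant term, and in each summand of the linear term, at least $m-2$ chosen variables factor out by independence. Since $u^2\le CN^{5/4}$,

$$|f(u)|\le N^{-5}(1+C|u|\sqrt N)+Cu^2m/N^2\le CN^{-3/4}\log N.$$

The function $f_0$ obeys the same bound here. This range contributes $O(N^{-3/4}\log^2N)=o(n^{-1/2})$, and the theorem follows. ∎

**LEMMA 2.1.** *In the setting of Theorem 2.1 there is $c_1>0$ such that, for each $|u|\le u_n$, at least $cN$ indices satisfy $|Ee^{\mathrm iuX_i}|\le1-c\min(1,u^2/N)$.*

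PROOF. Put $v=u/\sqrt N$ and $a_i=Nw_i=K((x-x_i)/h)+O(1/N)$. At least $cN$ of the $a_i$ exceed $c$, and the $\psi_{\bar Q}(Z_i')$ are bounded with variance at least $c$. Taylor's formula therefore settles the case $|v|\le v_0$, for a small constant $v_0$.

Let $|v|>v_0$. Let $\xi,\xi'$ be independent copies of $\psi_{Q_x}(Z)$ with $Z\sim Q_x$. The function $e^{\mathrm iva_i\psi_{Q_x}}-1$ has supremum and variation $O(|v|)$. By (2.2),

$$|Ee^{\mathrm iuX_i}|=|Ee^{\mathrm iva_i\xi}|+O(|v|\epsilon).$$

A Riemann sum approximation now gives

$$\frac1N\sum_i\big(1-|Ee^{\mathrm iuX_i}|^2\big)=E\int\{1-\cos(v(\xi-\xi')K(s))\}\,ds+O\big(|v|\epsilon+|v|/N\big).$$

The Lipschitz function $K$ takes every value in $[0,\|K\|_\infty]$. By change of variables, for all real $\theta$,

$$\int\{1-\cos\theta K(s)\}\,ds\ge c\int_0^{\|K\|_\infty}(1-\cos\theta a)\,da\ge c\min(1,\theta^2).$$

By (2.3) and boundedness, $P(|\xi-\xi'|\ge c)\ge c$. So the expectation above is bounded away from zero. The remainder is at most $Cc_1+o(1)$, and we take $c_1$ small. The sum has $O(N)$ nonzero terms, each in $[0,1]$, so at least $cN$ of them exceed $c$. ∎

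**COROLLARY 2.1.** *Assume* (C1), (C2) *and $\rho=\max\|Q_i'-Q_{x_i}\|\le\epsilon_0/2$, the maximum being over the window. Let $d$ be the Kolmogorov distance between the laws of $b+S$ and $b'+S'$, where $b,b'$ are constants. Then*

$$d\le C(|b'-b|+\rho+n^{-1/2}).$$

*If $|b'-b|\le1$, then also $d\ge c|b'-b|-C(\rho+n^{-1/2})$.*

PROOF. Theorem 2.1 applies to both arrays with $\epsilon\le Ch+\rho$, so both remainders are $O(n^{-1/2}+\rho)$.

Each of $\sigma^2,\kappa_1,\kappa_3$ is a linear combination, with coefficients of bounded total size, of integrals of products of kernels against products of the $Q_i'$. Change the base point of the kernels using (2.2), and then change one integrating measure at a time using Lemma A.1. This shows that the three parameters differ by $O(\rho)$ between the arrays.

Finally, the derivative of the Edgeworth function is bounded, and is at least $c$ on $[-1,1]$. Both inequalities follow. ∎

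## 3. Saturation of resampling with nonrandom probabilities

Let $\mathbf P=(p_{ij})$ be a stochastic matrix. Under (1.1) the bootstrap population at $x_i$ is $\tilde Q_i=\sum_jp_{ij}[Z_j]$. Its parameter at $x=x_k$ is $\tilde F_x(t)=\Psi(\tilde Q_k)$. Let $F^*_{xh}$ be Beran's estimator computed from the resample, and define

$$d_n(x,t)=\sup_y\big|P^*\{\sqrt N(F^*_{xh}(t)-\tilde F_x(t))\le y\}-P\{\sqrt N(F_{xh}(t)-F_x(t))\le y\}\big|.$$

This is the distance in Theorem 5.1 of VKV. The normalized smoothing bias and its bootstrap version are

$$b=\sqrt N\Big\{\Psi\Big(\sum w_iQ_{x_i}\Big)-\Psi(Q_x)\Big\},\qquad\hat b=\sqrt N\Big\{\Psi\Big(\sum w_i\tilde Q_i\Big)-\Psi(\tilde Q_k)\Big\}.$$

These definitions use $\Psi$ without the factor $\chi$. With suprema over design points $x\in J$ and $t\in[t_0,\tau]$, put

$$D_n=\sup E\,d_n(x,t),\qquad B_n=\sup E\min(1,|\hat b-b|).$$

Resampling from neighbouring observations was studied by Shi (1991) and Aerts *et al.* (1994). VKV combined it with the censored data bootstrap of Efron (1981). Consistency was extended to processes by Van Keilegom and Veraverbeke (1997b) and to random designs by Li and Datta (2001). López-Cheda *et al.* (2017) use such resampling for bandwidth selection.

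The closest result on rates known to us is the upper bound $n^{-2/9}$ of Cao-Abad (1991) for the wild bootstrap in uncensored mean regression. The corresponding pilot order $n^{-1/9}$ appears in Härdle and Marron (1991). We know of no earlier lower bound over general resampling matrices.

That positive linear operators saturate is a classical idea (Korovkin (1960)). It does not apply directly here, because estimating the bias only requires $\mathbf P$ to reproduce second differences of a function. We pass from second differences to the function by a maximum principle. This uses the following condition.

**(C3)** On $[0,\tau]$, $G_z=G$ does not depend on $z$. The linear span $\mathcal V$ of the constants and the functions $z\mapsto F_z(t)$, $t\in[t_0,\tau]$, is dense in $C^2[0,1]$.

*Example.* Let $1-F_z(t)=\exp\{-\theta(z)\Lambda_0(t)\}$, where $\theta>0$ has smoothness $\beta$ and $\theta'$ does not vanish on $[0,1]$. Let $\Lambda_0$ and $G$ be continuous, with $0<\Lambda_0(t_0)<\Lambda_0(\tau)<\infty$ and $G(\tau)<1$. Then (C2) holds with $\lambda=Q_0$ and some $M$.

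To check (C3), take a continuous linear functional on $C^2$ that annihilates $e^{-s\theta}$ for an interval of values of $s$. By analyticity it does so for all $s$, and hence it annihilates all polynomials in $\theta$. These are dense in $C^2$, so the functional is zero. In particular, (C2) and (C3) hold in the Cox model $\theta(z)=e^{\gamma z}$ with $\gamma\ne0$.

**THEOREM 3.1.** *Fix a model satisfying* (C1)–(C3) *and a constant $A$. There is $c>0$ such that, for all large $n$,*

$$B_n\ge cn^{-2/9}\qquad\text{and}\qquad D_n\ge cn^{-2/9}$$

*for every nonrandom stochastic matrix $\mathbf P$, in each of the following cases:*

(a) $\max p_{ij}\le A/N$;

(b) $G(\tau)=0$, *with no restriction on $\mathbf P$.*

PROOF. Put $\varepsilon=B_n+N^{-1/3}$. We have $h^2=o(N^{-1/3})$ and $N^{-1/3}=o(n^{-2/9})$. By Lemma 3.1 below, $B_n\le C(D_n+N^{-1/3})$. So it suffices to prove $\varepsilon\ge cn^{-2/9}$, and we may suppose $\varepsilon\le n^{-2/9}$.

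Let $\mathbf W=(w_{ki})$, and let matrices act on functions through their values at the design points. Because censoring is common to all items, $\Psi(\sum c_jQ_{x_j})=\sum c_jF_{x_j}(t)$ for every probability vector $(c_j)$. Lemma 3.2(i) below therefore gives, for each $f\in\mathcal V$,

$$|(\mathbf W-\mathbf I)(\mathbf P-\mathbf I)f|\le C_f\,h^2\varepsilon\quad\text{at the design points in }J.\tag{3.1}$$

*Step 1: the rows of $\mathbf P$ are concentrated.* Choose $z_1<z_2<z_3$ in the interior of $J$. Approximation from a dense subspace can be combined with exact interpolation of finitely many values and first derivatives. Hence there are $f_0,f_1\in\mathcal V$ with these properties:

- $f_0$ vanishes at $z_1$ and $z_3$, has positive second derivative there, and is positive elsewhere;
- $f_0$ has its unique maximum on $[0,1]$ at $z_2$, with $f_0''(z_2)<0$;
- $f_1$ and $f_1'$ vanish at $z_1$ and $z_3$, and $f_1'(z_2)=1$.

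Let $J_1$ be a sufficiently small interval centred at $z_2$, on which $f_1'\ge1/2$. For $z\in J_1$ put $f=f_0-\{f_0'(z)/f_1'(z)\}f_1$. This is a small perturbation of $f_0$ in $C^2$, with $f'(z)=0$. So $f$ is nonnegative, vanishes at $z_1$ and $z_3$, and satisfies

$$f(z)-f(u)\ge c(u-z)^2,\qquad u\in[0,1].\tag{3.2}$$

The constants in (3.1) and (3.2) are uniform in $z\in J_1$.

Put $\varphi=(\mathbf P-\mathbf I)f$. Since $\mathbf Pf\ge0$, we have $\varphi\ge-f\ge-Ch^2$ within distance $A_0h$ of $z_1$ or $z_3$. Let $\varphi_1(u)=\varphi(u)-A_1\varepsilon u^2$. For a large constant $A_1$, (2.1) and (3.1) give $(\mathbf W-\mathbf I)\varphi_1<0$ on $[z_1,z_3]$.

Consequently, the minimum of $\varphi_1$ over the design points in $[z_1-A_0h,z_3+A_0h]$ is not attained in $[z_1,z_3]$. This gives $\varphi\ge-C\varepsilon$ on $[z_1,z_3]$. Taking $z=x_k$ and using (3.2), we obtain

$$\sum_jp_{kj}(x_j-x_k)^2\le C\varepsilon,\qquad x_k\in J_1.\tag{3.3}$$

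*Step 2: smoothing by $\mathbf W$ hardly changes the rows.* Let $J_2$ be the middle half of $J_1$, and let $x_k\in J_2$. Write $p,p'$ for the $k$th rows of $\mathbf P$ and $\mathbf{WP}$. By (3.3), both have second moment $O(\varepsilon)$ about $x_k$.

By (3.1), $\sum(p_j'-p_j)f_1(x_j)=O(h^2)$. Expanding $f_1$ about $x_k$ and using $f_1'(x_k)\ge1/2$, we get $\sum(p_j'-p_j)(x_j-x_k)=O(\varepsilon)$. Expanding $Q_z$ about $x_k$ now gives

$$\Big\|\sum(p_j'-p_j)Q_{x_j}\Big\|\le C\varepsilon,\qquad\Big\|\sum p_jQ_{x_j}-Q_{x_k}\Big\|\le C\sqrt\varepsilon.$$

With $|\cdot|_2$ the Euclidean norm, Lemma 3.2(ii) yields

$$\big|((\mathbf W-\mathbf I)\mathbf P)_{k\cdot}\big|_2\le Ch^2\varepsilon,\qquad x_k\in J_2.\tag{3.4}$$

*Step 3: comparison of the two bounds.* Let $x_k$ be the design point nearest to $z_2$. By (3.3) there is $\ell=A_2\sqrt\varepsilon$ such that each row of $\mathbf P$ indexed in $J_1$ puts mass at least $3/4$ within distance $\ell$ of its own design point.

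In the interior, $\mathbf W$ is the transition matrix of a random walk with steps of size $O(h)$ and variance of order $h^2$. Start the walk at $x_k$ and run it for $m=\lceil A_3\varepsilon/h^2\rceil$ steps. It stays in $J_2$, since $mh=O(n^{-1/45})$. Using $\mathbf W^m-\mathbf I=\sum_{l<m}\mathbf W^l(\mathbf W-\mathbf I)$ and (3.4), we find

$$\big|((\mathbf W^m-\mathbf I)\mathbf P)_{k\cdot}\big|_2\le Cmh^2\varepsilon\le C\varepsilon^2.\tag{3.5}$$

By the Berry-Esseen theorem, the walk ends within $2\ell$ of $x_k$ with probability at most $1/4$ if the constant $A_3$ is large. The $k$th row of $\mathbf W^m\mathbf P$ then gives mass at most $1/2$ to $[x_k-\ell,x_k+\ell]$. The $k$th row of $\mathbf P$ gives this interval mass at least $3/4$.

The interval contains $O(n\sqrt\varepsilon)$ design points. By the Cauchy-Schwarz inequality, the left side of (3.5) is at least $c(n\sqrt\varepsilon)^{-1/2}$. Hence $n\varepsilon^{9/2}\ge c$, as required. ∎

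The two lemmas used in this proof do not need (C3). In case (b) we work with the linear functional $\Psi(Q)=H^1(t)$. The factor $\chi$ is then unnecessary and all Taylor remainders vanish. In case (a), all $\tilde Q_i$ have mass at least $2\eta$ at $\infty$ outside an event of exponentially small probability, so $\chi$ may be inserted.

**LEMMA 3.1.** *Assume* (C1), (C2). *For nonrandom $\mathbf P$, in case* (a) *or* (b), $B_n\le C(D_n+N^{-1/3})$.

PROOF. We first show that, for any array $(Q_i')$ and a large constant $A_4$,

$$P(\pm S'\ge y)\le\tfrac12-cy,\qquad A_4N^{-1/3}\le y\le1.\tag{3.6}$$

By Lemma A.2, $S'=L+R$ with $L=\sum X_i$ and $ER^2\le C/N$. If $\sigma\le y/4$, Chebyshev's inequality gives $P(\pm L\ge y/2)\le1/4$. Otherwise the Berry-Esseen theorem and $\sigma\le C$ give

$$P(\pm L\ge y/2)\le\tfrac12-(cy-CN^{-1/2})/\sigma\le\tfrac12-c'y.$$

Since $P(|R|\ge y/2)\le C/(Ny^2)\le CA_4^{-3}y$, (3.6) follows.

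Apply (3.6) to the sample and, conditionally, to the resample. If $|\hat b-b|\ge2y$, the two distribution functions in $d_n$ differ by at least $2cy$ at $(b+\hat b)/2$. Thus $\min(1,|\hat b-b|)\le C(d_n+N^{-1/3})$. Take expectations. ∎

**LEMMA 3.2.** *In the setting of Lemma 3.1, suppose that $\varepsilon=B_n+N^{-1/3}$ is sufficiently small. Let $p,p'$ be the $k$th rows of $\mathbf P$ and $\mathbf{WP}$, where $x=x_k\in J$. Put $Q^p=\sum p_jQ_{x_j}$, and define $Q^{p'}$ likewise.*

(i) $\big|\sqrt N\{\Psi(Q^{p'})-\Psi(Q^p)\}-b\big|\le C\varepsilon$.

(ii) *If $\|Q^p-Q_x\|$ is sufficiently small, then $\sqrt N|p'-p|_2\le C(\varepsilon+\|Q^{p'}-Q^p\|)$.*

PROOF. Let $\mu$ be the expression inside the absolute value in (i), and let $e_j=[Z_j]-Q_{x_j}$. By Lemma A.2 in case (a), and by linearity in case (b), $\hat b-b=\mu+V+R$ with $ER^2\le C/N$ and

$$V=\sqrt N\sum_j\{p_j'D\Psi_{Q^{p'}}(e_j)-p_jD\Psi_{Q^p}(e_j)\}.$$

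Hence $E\min(1,|\mu+V|)\le C\varepsilon$.

The summands of $V$ are independent and centred. In case (a) they are bounded by $CN^{-1/2}$. In case (b) they are multiples of centred Bernoulli variables with parameters in $[c,1-c]$. In both cases $EV^4\le C(EV^2+N^{-1})^2$.

Put $s^2=\mu^2+EV^2$. If $s\ge N^{-1/2}$, the Paley-Zygmund inequality gives $P(|\mu+V|\ge s/2)\ge c$. Therefore $s\le C\varepsilon$ in all cases, which proves (i).

In case (b), (ii) follows at once from $EV^2\le C\varepsilon^2$. In case (a), replace $Q^{p'}$ by $Q^p$ in $V$. By (2.2) and $N|p'|_2^2\le A$, this changes $V$ by at most $C\|Q^{p'}-Q^p\|$ in $L^2$. The new sum has variance

$$N\sum_j(p_j'-p_j)^2\operatorname{Var}\psi_{Q^p}(Z_j).$$

Each variance here is at least $c$, by (2.2), (2.3) and $Q_{x_j}\ge M^{-2}Q_x$. This proves (ii). ∎

## 4. Resampling with data-dependent probabilities

We now allow a pilot kernel that takes negative values.

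**(C4)** $K_0$ has compact support and a Lipschitz derivative on $\mathbb R$. It satisfies $\int K_0=1$ and $\int u^lK_0(u)\,du=0$ for $1\le l<r$, where $r\ge2$ is an integer. Also $g\to0$ and $g/h\to\infty$.

Fix a compact neighbourhood $J'\subset(0,1)$ of $J$. For $z\in J'$ put

$$v_j(z)=\int_{x_{j-1}}^{x_j}\frac1gK_0\Big(\frac{z-u}g\Big)du,\qquad\hat Q_z=\sum_jv_j(z)[Z_j].$$

The subdistribution functions $\hat H^\delta_z$ of the signed measure $\hat Q_z$ need not be monotone. For $x_i\in J'$ we replace them by

$$\tilde H_i^\delta(s)=\max_{u\le s}\hat H^\delta_{x_i}(u),\qquad s\le\tau,\quad\delta=0,1.\tag{4.1}$$

If $T_j\le\tau$, let $p_{ij}$ be the jump of $\tilde H_i^{\delta_j}$ at $T_j$. Spread the remaining mass equally over the observations beyond $\tau$. If this does not give a probability vector, or if $x_i\notin J'$, take $p_{ij}=1/n$. Then resample by (1.1), and define $D_n$ as before.

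When $K_0\ge0$, the step (4.1) changes nothing and the procedure is that of VKV. Running maxima are a familiar way to repair distribution function estimators; see, for example, Berg and Politis (2009). Lee and Young (1994) studied resampling from corrected higher order density estimators. In the present problem the correction must be much smaller than the estimation error of the pilot, because it enters $\hat b$ multiplied by $h^{-2}$. Lemma 4.2 shows that it is.

**THEOREM 4.1.** *Assume* (C1), (C4). *The procedure based on* (4.1) *satisfies*

$$\sup_{\mathcal H_\beta}D_n\le C\alpha_n,\qquad\alpha_n=g^{\min(r,\beta-2)}+(ng^5)^{-1/2}.$$

*In particular, if $r\ge\beta-2$ and $g=n^{-1/(2\beta+1)}$, the error is $O(n^{-(\beta-2)/(2\beta+1)})$.*

For $\beta>12$ this is smaller than the Berry-Esseen order $(nh)^{-1/2}$ of the normal approximation with known bias and variance.

PROOF. For the moment let $\tilde Q_i$ be the signed measure of total mass one defined by (4.1). Put

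$$\rho=\max_{\text{window}}\|\tilde Q_i-Q_{x_i}\|,\qquad\Delta=\sum w_iQ_{x_i}-Q_x,\qquad\tilde\Delta=\sum w_i\tilde Q_i-\tilde Q_k.$$

Let $\nu_z=\hat Q_z-Q_z$, and let dots denote derivatives in $z$. With integrals over the window, Taylor's formula and (2.1) give

$$\max\|\nu_{x_i}\|\le\|\nu_x\|+\int\|\dot\nu_z\|\,dz,$$

$$\Big\|\sum w_i\nu_{x_i}-\nu_x\Big\|\le\frac Cn\|\dot\nu_x\|+Ch\int\|\ddot\nu_z\|\,dz.$$

By Lemma 4.1 below, these have expectations $O(\alpha_n)$ and $O(h^2\alpha_n)$.

By Lemma 4.2 there is an event $\Omega$, of probability at least $1-n^{-1}$, on which passing from $\hat Q_{x_i}$ to $\tilde Q_i$ changes both quantities by $O(\log n/(ng))$. This is $o(h^2\alpha_n)$, because its ratio to $h^2(ng^5)^{-1/2}$ is $O(g^{3/2}n^{-1/10}\log n)$. Thus

$$E\rho\,I_\Omega\le C\alpha_n,\qquad E\|\tilde\Delta-\Delta\|\,I_\Omega\le Ch^2\alpha_n.\tag{4.2}$$

Outside an event of probability $O(\alpha_n)$, the event $\Omega$ holds, $\rho\le\min(\epsilon_0/2,\eta)$, and some observation exceeds $\tau$. The $\tilde Q_i$ in the window are then the actual resampling laws, and

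$$\hat b-b=\sqrt N\int_0^1\{D\Psi_{\tilde Q_k+\theta\tilde\Delta}(\tilde\Delta)-D\Psi_{Q_x+\theta\Delta}(\Delta)\}\,d\theta.$$

The two base points differ by at most $\rho$ in norm. By (C2) and (2.1), $\Delta$ has total variation $O(h^2)$. So (2.2) gives

$$|\hat b-b|\le C(h^{-2}\|\tilde\Delta-\Delta\|+\rho).$$

Now apply Corollary 2.1 conditionally on the data, and take expectations using (4.2) and $n^{-1/2}\le\alpha_n$. ∎

**LEMMA 4.1.** *Under* (C1), (C2), (C4), $E\|\partial_z^l(\hat Q_z-Q_z)\|\le C\alpha_n$ *for $z\in J'$ and $l=0,1,2$.*

PROOF. For any real $c_j$,

$$E\Big\|\sum c_j([Z_j]-Q_{x_j})\Big\|\le C\Big(\sum c_j^2\Big)^{1/2}.$$

To see this, symmetrize with random signs, condition on the data, order the $T_j$ and apply Doob's inequality. Taking $c_j=v_j^{(l)}(z)$ bounds the stochastic part by $C(ng^{2l+1})^{-1/2}$.

The $\lambda$-density of $E\hat Q_z$ is $\int g^{-1}K_0((z-u)/g)\,\varrho(\lceil nu\rceil/n,\cdot)\,du$. Replacing $\lceil nu\rceil/n$ by $u$ changes its $l$th derivative by $O(n^{-1}g^{-l})$. The derivatives can then be moved onto $\varrho$, and the moment conditions leave an error $O(g^{\min(r,\beta-l)})$. All three bounds are $O(\alpha_n)$. ∎

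**LEMMA 4.2.** *Under* (C1), (C2), (C4), *with probability at least $1-n^{-1}$,*

$$\max_{x_i\in J'}\ \max_\delta\ \sup_{s\le\tau}\{\tilde H_i^\delta(s)-\hat H_{x_i}^\delta(s)\}\le C\,\frac{\log n}{ng}.$$

PROOF. Fix $i$ and $\delta$, and write $v_j=v_j(x_i)$. If the supremum is positive, it equals $-\sum v_jI(Z_j\in B)$ for a set $B=[T_a,T_b]\times\{\delta\}$ with $T_a\le T_b\le\tau$.

Fix the indices $a,b$ and condition on $Z_a,Z_b$. Their terms contribute $O(1/(ng))$. Let $\Sigma$ be the sum of $v_jI(Z_j\in B)$ over the other indices, and put $\pi_j=Q_{x_j}(B)$.

By (C2), $\log\varrho$ is Lipschitz in $z$. Hence $\pi_j=\pi_i(1+O(g))$ whenever $v_j\ne0$. Since $\sum v_j=1$ and $\sum|v_j|\le C$, it follows that

$$\sum_{j\ne a,b}\pi_jv_j\ge\frac{\pi_i}2,\qquad\sum_j\pi_jv_j^2\le\frac{C\pi_i}{ng}.$$

Take $\theta=cng$ with $c$ small. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get

$$Ee^{-\theta\Sigma}\le\exp\{-\theta\pi_i/2+C\theta^2\pi_i/(ng)\}\le1.$$

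Thus $P(-\Sigma>5\theta^{-1}\log n)\le n^{-5}$. Sum over the at most $2n^3$ choices of $i,\delta,a,b$. ∎

These results also give rates for the original procedure, with censoring that may depend on the covariate.

**COROLLARY 4.1.** *Assume* (C1), (C2), (C4) *with $K_0=K$ and $r=2$, and let $K''$ be continuous on the support of $K$.*

(i) *With $\beta'=\min(\beta,4)$ and $g=n^{-1/(2\beta'+1)}$, we have $D_n=O(n^{-(\beta'-2)/(2\beta'+1)})$. For $\beta\ge4$ this is $O(n^{-2/9})$.*

(ii) *If $ng^4h=O(\log n)$, as required in Theorem 5.1 of VKV, then $D_n\asymp(ng^5)^{-1/2}\ge c(\log n)^{-5/8}$.*

PROOF. Part (i) and the upper bound in (ii) follow from Theorem 4.1.

For the lower bound use Lemmas 3.1 and 3.2(ii) with $p_j=v_j(x)$. The proof of Lemma 4.1 and (2.1) show that $\|Q^p-Q_x\|\to0$ and $\|Q^{p'}-Q^p\|=O(h^2)$. There is an interval on which $K''\ge c$. So Taylor's formula gives $p_j'-p_j\ge ch^2/(ng^3)$ for at least $cng$ indices. Hence $D_n+N^{-1/3}\ge c(ng^5)^{-1/2}$. Finally, the condition on $g$ implies $ng^5=O((\log n)^{5/4})$. ∎

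## 5. Optimality of the bootstrap approximation

Let $\Gamma_{xt}$ be the distribution function of $\sqrt N(F_{xh}(t)-F_x(t))$. The rate in Theorem 4.1 is the one found by Stone (1980) for estimating a second derivative. The usual two-point argument, combined with Corollary 2.1, shows that it is also the best rate for estimating $\Gamma_{xt}$.

**THEOREM 5.1.** *Assume* (C1) *and $\beta>2$. For each design point $x\in J$, each $t\in[t_0,\tau]$ and every estimator $\hat\Gamma$,*

$$\sup_{\mathcal H_\beta}E\sup_y|\hat\Gamma(y)-\Gamma_{xt}(y)|\ge c\,n^{-(\beta-2)/(2\beta+1)}.$$

PROOF. Take any $\lambda$ as in (C2), and put $\xi=\psi_\lambda-\int\psi_\lambda\,d\lambda$ and $g=n^{-1/(2\beta+1)}$. Let $\varphi$ be smooth and compactly supported, with $\varphi(u)=u^2$ near zero. Compare the models

$$\varrho_0=1,\qquad\varrho_1(z,\zeta)=1+ag^\beta\varphi((z-x)/g)\,\xi(\zeta).$$

Both arise from independent lifetimes and censoring times, with cumulative hazards $\int dH^1/(1-H)$ and $\int dH^0/(1-H)$. For a small constant $a>0$, both satisfy (C2). The Kullback-Leibler divergence between the two samples is at most $Ca^2ng^{2\beta+1}\le1/2$. Their total variation distance is therefore at most $1/2$.

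In the first model $b=0$. In the second, $Q_x=\lambda$ and $\sum w_iQ_{x_i}=(1+\theta\xi)\lambda$, where

$$\theta=ag^{\beta-2}\sum w_i(x_i-x)^2\asymp h^2g^{\beta-2}.$$

By (2.3), its normalized bias is $\sqrt N\{\theta\int\xi^2d\lambda+O(\theta^2)\}\asymp g^{\beta-2}$.

On the window the two arrays differ by $\rho=O(h^2g^{\beta-2})$. Also $n^{-1/2}=o(g^{\beta-2})$. By Corollary 2.1, the two functions $\Gamma_{xt}$ are at distance $d\ge cg^{\beta-2}$. The sum of the two risks of $\hat\Gamma$ is then at least $d/2$. ∎

**COROLLARY 5.1.** *Assume* (C1) *and $\beta>2$. With infima over all stochastic matrices of the indicated kind,*

$$\inf_{\text{data-dependent}}\ \sup_{\mathcal H_\beta}D_n\asymp n^{-(\beta-2)/(2\beta+1)},\qquad\inf_{\text{nonrandom}}\ \sup_{\mathcal H_\beta}D_n\asymp n^{-\min\{(\beta-2)/(2\beta+1),\,2/9\}}.$$

*Thus nonrandom resampling probabilities can be rate optimal if and only if $\beta\le4$.*

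PROOF. The upper bounds follow from Theorem 4.1, with a nonnegative $K_0$ in the second case. Theorem 5.1 gives the lower bound $n^{-(\beta-2)/(2\beta+1)}$ in both cases.

For small $\gamma>0$, the class $\mathcal H_\beta$ contains an uncensored Cox model with $\theta(z)=e^{\gamma z}$, $F_0(t_0)=1/3$ and $F_0(\tau)=2/3$. Theorem 3.1(b), applied to this model, gives the lower bound $n^{-2/9}$. ∎

Theorem 3.1 concerns one matrix used over an interval of covariate values. It makes no claim about a matrix tailored to a single point, or about an individual model with covariate-dependent censoring. We have also not treated studentized statistics, coverage errors, or the choice of $g$ when $\beta$ is unknown.

## Appendix

Here $\Psi$ includes the factor $\chi$, and all probability measures may have atoms. The variation of a function on $\mathcal Z$ refers to its time coordinate. A function with supremum and variation at most $C$ has integral $O(\|\nu\|)$ against any signed measure $\nu$ of total mass zero.

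**LEMMA A.1.** (Derivatives of the product-limit functional) *For each $q\ge1$,*

$$D^q\Psi_Q(\nu_1,\dots,\nu_q)=\int\psi_Q^{(q)}\,d\nu_1\cdots d\nu_q.$$

*Uniformly in the probability measure $Q$ and in $t$, the kernel is bounded and has bounded variation in each argument. The diagonal $\zeta\mapsto\psi_Q^{(2)}(\zeta,\zeta)$ also has uniformly bounded variation. Moreover* (2.2) *holds.*

PROOF. Regard $\Psi$ as a function of the restriction of $Q$ to $[0,\tau]\times\{0,1\}$. On the support of $\chi$, the monotone function $y(s)=1-H(s-)$ is at least $\eta/2$. Before multiplication by $\chi$, the functional equals its Peano series (Gill and Johansen (1990)),

$$\sum_{m\ge1}(-1)^{m-1}\int_{s_1<\dots<s_m\le t}\ \prod_{l=1}^m\frac{dH^1(s_l)}{y(s_l)}.$$

Differentiation in the direction $[(s,\delta)]$ acts in one of two ways. It replaces one measure $dH^1(s_l)$ by $\delta$ times the unit mass at $s$, or it replaces one factor $y(s_l)^{-j}$ by $jI(s<s_l)y(s_l)^{-j-1}$. By Fubini's theorem, a general direction is obtained by integrating over $(s,\delta)$.

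After $q$ differentiations, the $m$th term is a sum of at most $(2m)^q$ integrals. Each runs over at least $m-q$ ordered variables, so its integrating measure has mass at most $1/(m-q)_+!$. Its integrand is bounded by $C^m$.

The integrand depends on the $q$ time arguments through a bounded number of order indicators and factors $y^{-j}$. Its variation is therefore at most $C^m$ when one argument moves, or when two equal arguments move together. These bounds are summable in $m$, which justifies termwise differentiation and gives the stated properties. Leibniz's rule preserves them after multiplication by $\chi$.

The first inequality in (2.2) follows from bounded variation. For the second, integrate $\psi^{(q+1)}$ against $Q-Q'$ along the segment from $Q'$ to $Q$. ∎

**LEMMA A.2.** (Taylor remainders for weighted empirical measures) *Let $Z_i'$ be independent with laws $Q_i'$, and let $0\le c_i\le C/N$ with $\sum c_i=1$. Put $\bar Q=\sum c_iQ_i'$, $e_i=[Z_i']-Q_i'$ and $e=\sum c_ie_i$. For each $m\ge1$,*

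$$\Big\|\Psi(\bar Q+e)-\sum_{q<m}\frac1{q!}D^q\Psi_{\bar Q}(e,\dots,e)\Big\|_{L^2}\le C_mN^{-m/2}.$$

PROOF. Consider bounded functionals $\Theta$ whose derivatives of every order have bounded kernels. Say that $\Theta$ has type $m$ if its derivatives of orders $0,\dots,m-1$ vanish at $\bar Q$. The Taylor remainder in the statement has type $m$.

For $\theta\in[0,1]^n$ put $\gamma(\theta)=\Theta(\bar Q+\sum\theta_ic_ie_i)$. The argument of $\Theta$ is a probability measure. We prove by induction on $m$ that type $m$ implies $\|\gamma(\theta)\|_{L^2}\le CN^{-m/2}$, uniformly in $\theta$. For $m\le0$ this follows from boundedness.

Let $m\ge1$. Given $Z_i'$, the functional $Q\mapsto D^l\Theta_Q(e_i,\dots,e_i)$ has type $m-l$. When $\theta_i=0$, its argument does not involve $Z_i'$. The induction hypothesis therefore gives

$$\|\partial_i^l\gamma\|_{L^2}\le Cc_i^lN^{-(m-l)/2}\quad\text{at }\theta_i=0,\qquad l\ge1.$$

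For $l\ge m$ the same bound holds at every $\theta$, by boundedness. Taylor's formula in $\theta_i$ and $c_i\le C/N$ then show that, at every $\theta$,

$$\|\partial_i\gamma\|_{L^2}\le Cc_iN^{-(m-1)/2},\qquad\|\partial_i^2\gamma\|_{L^2}\le Cc_i^2N^{-(m-2)/2}.$$

Setting $\theta_i=0$ removes the dependence on $Z_i'$. Since $\sum c_i^2\le C/N$, the Efron-Stein inequality gives

$$\operatorname{Var}\gamma(\theta)\le\sum_iE\big(\gamma(\theta)-\gamma(\theta)|_{\theta_i=0}\big)^2\le CN^{-m}.$$

Also $E\partial_i\gamma=0$ at $\theta_i=0$, because $Ee_i=0$. Hence $|E\partial_i\gamma|\le Cc_i^2N^{-(m-2)/2}$ everywhere. Summing over $i$ and using $\gamma(0)=0$ gives $|E\gamma(\theta)|\le CN^{-m/2}$. This completes the induction. ∎
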